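# Optimal False Discovery Rate Control via Multiple Data Splitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data splitting controls the false discovery rate (FDR) without p-values, because the mirror statistic of a null feature is symmetric about zero. The split is often repeated in order to win back lost power. This paper determines how much can be won back when validity must still rest on the single-split assumptions. We propose an aggregation rule, computed by one linear program, that controls the FDR in finite samples for any number of splits. When a positive fraction of the features can be selected, it makes asymptotically the largest number of discoveries that any valid rule can guarantee. We then prove that, for asymptotically Gaussian estimators, the symmetry of the separate splits determines the null distribution of the full-data statistic. As a result, in linear models with $p/n\to\gamma\in(0,1/2)$, the rule reproduces the adaptive Benjamini–Hochberg selection based on the full-data p-values, although it never computes them. A parallel result holds for the Lasso with $p>n$. For rare signals in a Gaussian model, we find the exact trade-off between signal strength and the number of splits over a range of parameters.

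## 1 Introduction

### 1.1 Background for FDR control with repeated data splits

Consider $p$ features, of which those in an unknown set $S_0$ are null. A selection $\widehat S$ has false discovery proportion $\mathrm{FDP}=|\widehat S\cap S_0|/(|\widehat S|\vee1)$, and its FDR is $\mathbb E[\mathrm{FDP}]$ (Benjamini and Hochberg, 1995). Dai et al. (2023) divide the observations at random into two halves, estimate the coefficients on each half, and form a mirror statistic. Their recommended choice is

$$M_j=\operatorname{sign}\big(\widehat\beta^{(1)}_j\widehat\beta^{(2)}_j\big)\big(|\widehat\beta^{(1)}_j|+|\widehat\beta^{(2)}_j|\big).\tag{1}$$

Their data-splitting procedure (DS) selects $\{j:M_j>t\}$ for the smallest $t$ with $\#\{M_j<-t\}\le q\,\#\{M_j>t\}$, where $q$ is the target level. This way of counting false positives comes from the knockoff filter (Barber and Candès, 2015). Related constructions appear in Du et al. (2023) and Guo et al. (2026), and Zhang (2026) shows that the dependence among features must be restricted.

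To recover power, Dai et al. proposed multiple data splitting (MDS). From $m$ selections $\widehat S^{(b)}$ it computes the inclusion rates $\widehat I_j=m^{-1}\sum_b\mathbb 1(j\in\widehat S^{(b)})/(|\widehat S^{(b)}|\vee1)$, and discards the smallest rates up to a total of $q$. They prove FDR control when the rates asymptotically rank relevant features above null ones, which excludes weak signals. In the Normal means model they show that the rates recover the *ranking* of the full-data p-values. Whether the corresponding *cutoff* can be recovered was left open.

Another class of methods is valid under any dependence between the splits. Meinshausen et al. (2009) combine p-values through quantiles. Ren and Barber (2024) average e-values, an approach applied to mirror statistics by Papazoglou and Yin (2026) and extended to fractional selections by Ramdas (2026). These methods can be conservative. For instance, the part of an e-value that falls on unselected features is wasted. Sharper calibration has used more than symmetry, such as resampling from a known null model (Lee and Ren, 2024) or an asymptotically pivotal statistic (Guo and Shah, 2025).

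### 1.2 Motivations and main contributions

The appeal of DS is that it needs no null distribution. We therefore ask for the best selection that can be made from the mirror statistics of many splits, assuming only what makes one split valid. Our contributions are as follows.

- We propose calibrated multiple data splitting (CMDS). It controls the FDR in finite samples, with no condition on the signals or on the dependence between splits (Proposition 1).
- We characterize the largest fraction of features that a valid aggregation rule can select, and prove that CMDS attains it (Proposition 2).
- We prove that for asymptotically Gaussian estimators this optimum is the oracle selection based on full-data p-values (Proposition 3). The conditions are verified for least squares with correlated features and for the high-dimensional Lasso (Propositions 5 and 7). In the least squares model, the FDR of MDS can be arbitrarily close to one (Proposition 6).
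- For $k$ rare signals in a Gaussian model where one split has relative efficiency $\rho\ge1/2$, and $k$ exceeds $p^{1-\rho}$ by a power of $p$, we show that $(p/k)^{(1-\rho)/\rho+o(1)}$ splits are necessary and sufficient to reach the full-data selection boundary (Proposition 4).

The main idea is that every odd function of a null mirror statistic has mean zero, whereas DS uses only one such function. We average an odd function over the splits and choose the function from the data. Its values of opposite sign can then cancel within a feature.

Section 2 presents the method and its general theory. Section 3 treats regression models, and Section 4 discusses limitations. Proofs are given in the Supplementary Materials.

## 2 Calibrated Multiple Data Splitting

### 2.1 The procedure and its finite-sample guarantee

Let $M_{jb}$ be the mirror statistic of feature $j$ in split $b\le m$. Fix in advance a finite set $\mathcal T\subset(0,\infty)$, a bound $B\ge1$ and a number $\alpha\in(0,q)$. Write

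$$s_t(x)=\mathbb 1(x>t)-\mathbb 1(x<-t),\qquad \bar s_{jt}=\frac1m\sum_{b}s_t(M_{jb}),\qquad N_t^\pm=\frac1m\#\{(j,b):\pm M_{jb}>t\}.$$

**Assumption 1.** (Validity of each split) One of the following holds.

(a) For every $b$, each null $M_{jb}$ is symmetric about 0, and $\operatorname{Var}\big(\sum_{j\in S_0}\mathbb 1(M_{jb}>t)\big)\le v$ for all $t\in\mathbb R$, where $v$ is known.

(b) There is an observable $\kappa\ge1$ such that, for every $b$, $t>0$ and $\lambda\in\mathbb R$,

$$\mathbb E\exp\Big\{\lambda\sum_{j\in S_0}s_t(M_{jb})-\frac{\kappa\lambda^2}{2}\sum_{j\in S_0}|s_t(M_{jb})|\Big\}\le1 .$$

Part (a) consists of the symmetry and weak dependence conditions of Dai et al. Part (b) gives tighter bounds and is often easy to check.

**Lemma 1.** *Assumption 1(b) holds in each of the following cases.*

*(i) In each split, given the absolute values, the nonzero null statistics have independent fair signs. Here $\kappa=1$.*

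*(ii) In split $b$, given a $\sigma$-field $\mathcal F_b$ that determines $\widehat\beta^{(1)}$, the null coordinates of $\widehat\beta^{(2)}$ are centered Gaussian with correlation matrix $\preceq\kappa_bI$, where $\kappa_b$ is observable and $\mathcal F_b$-measurable. Here $\kappa=\max_b\kappa_b$.*

Case (ii) also covers the Lasso + OLS procedure of Dai et al. on the sure screening event. The probability that some split fails to screen is then added to the error bounds below.

With $\omega=\log(1+\kappa p)+2\log(|\mathcal T|/\alpha)$, define

$$\Delta_t=2\sqrt{v|\mathcal T|/\alpha}\ \text{ under (a)},\qquad \Delta_t=\kappa\omega+\sqrt{\omega(1+2\kappa N_t^-)}\ \text{ under (b)}.$$

**Lemma 2.** *Under Assumption 1, with probability at least $1-\alpha$, we have $\big|\sum_{j\in S_0}\bar s_{jt}\big|\le\Delta_t$ for all $t\in\mathcal T$.*

For $a\in\mathbb R^{\mathcal T}$, call $J_j(a)=\sum_ta_t\bar s_{jt}$ the *signed inclusion rate* of feature $j$. On the event of Lemma 2, simultaneously for all $a$ and all selection weights $\phi\in[0,1]^p$,

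$$\sum_{j\in S_0}\phi_j=\sum_{j\in S_0}\big(\phi_j-J_j(a)\big)+\sum_{j\in S_0}J_j(a)\ \le\ \widehat V(\phi,a):=\sum_{j=1}^p\big(\phi_j-J_j(a)\big)_++\sum_{t\in\mathcal T}|a_t|\Delta_t .\tag{2}$$

As with other simultaneous bounds (Goeman and Solari, 2011), we may optimize it after seeing the data.

**Algorithm 1** (CMDS).

1. Solve the linear program: maximize $\sum_j\phi_j$ over $\phi\in[0,1]^p$ and $\|a\|_1\le B$, subject to $\widehat V(\phi,a)\le(q-\alpha)\sum_j\phi_j$.
2. Let $R$ be the integer part of the maximum. Scale the solution down to a pair $(\widehat\phi,\widehat a)$ with $\sum_j\widehat\phi_j=R$. This preserves feasibility.
3. Select exactly $R$ features, with inclusion probabilities $\widehat\phi_j$ and nonpositive pairwise covariances. The rounding scheme of Srinivasan (2001) has these properties.

**Proposition 1.** *Under Assumption 1, for all $p$ and $m$, the output $\widehat S$ satisfies*

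$$\mathrm{FDR}\le q\qquad\text{and}\qquad\mathbb P\big(|\widehat S\cap S_0|>q|\widehat S|+x|\widehat S|^{1/2}\big)\le\alpha+q/x^2\quad\text{for all }x>0 .$$

*Moreover, $|\widehat S|\ge\lfloor N_t^+\rfloor$ for every $t\in\mathcal T$ with $N_t^-+\Delta_t\le(q-\alpha)N_t^+$.*

The last claim says that, up to the margins $\Delta_t$ and $\alpha$, CMDS selects at least as many features as the DS criterion allows on average.

### 2.2 Optimality among aggregation rules

We now let $p\to\infty$, and take $\mathcal T=\{i/K:1\le i\le K^2\}$ and $B=K$ for an integer $K$. We assume throughout that $\alpha\to0$ and $\max_t\Delta_t=o_P(p)$. Under Assumption 1(b) with $\kappa=O_P(1)$, this holds for $\alpha=1/p$ and any $K\le p$. Under Assumption 1(a) with $v=O(p^{2-\epsilon})$, it holds for $\alpha=1/\log p$ and any $K\le\log p$.

**Assumption 2.** (Existence of a limit) Given the data, the splits form an i.i.d. sequence, and $m\to m_\infty\in\mathbb N\cup\{\infty\}$. There is a random sequence $(M_1,M_2,\dots)$ such that, for every $\ell$, the empirical distribution over $j$ of $(M_{j1},\dots,M_{j\ell})$ converges weakly in probability to the law of $(M_1,\dots,M_\ell)$.

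The limit sequence is exchangeable. Its *profile* $\nu$ is the empirical distribution of its first $m_\infty$ terms, or its de Finetti measure if $m_\infty=\infty$. Let $\mathcal B$ be the set of $[0,1]$-valued measurable functions of $\nu$, and let

$$\mathcal W=\big\{w\in\mathcal B:\ \text{the measure }\mathbb E[w\,\nu]\text{ is symmetric about }0\big\}.$$

Each $w\in\mathcal W$ assigns to the profiles probabilities of being null that symmetry cannot refute. Define

$$\Lambda(r)=\min_{\phi\in\mathcal B,\ \mathbb E\phi=r}\ \max_{w\in\mathcal W}\mathbb E[\phi w],\qquad r^*=\sup\{r\in[0,1]:\Lambda(r)\le qr\},\qquad q_0=\inf_{r>0}\frac{\Lambda(r)}r .$$

An *aggregation rule* $\widetilde S$ is any function of the array $(M_{jb})$ and of independent randomness. An *admissible labeling* is a random null set, defined jointly with the array, given which the rows are independent and every entry of a null row is symmetric. Such a labeling satisfies both parts of Assumption 1. A rule that is valid under either part must therefore be valid for it.

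**Proposition 2.** *Suppose Assumption 2 holds.*

*(a) Let $q\ne q_0$ and $\epsilon>0$. There is $K_0$ such that, for $K\ge K_0$ (possibly growing with $p$), CMDS satisfies $\mathbb P\big(|\widehat S|\ge(r^*-\epsilon)p\big)\to1$.*

*(b) Let the rows be independent copies of the limit sequence, and let $r>r^*$. There are $\epsilon>0$ and an admissible labeling under which every aggregation rule satisfies*

$$\mathbb P\big(|\widetilde S|\ge rp,\ \mathrm{FDP}\le q+\epsilon\big)\to0 .$$

Thus $r^*$ is the exact limit of aggregation at every level other than $q_0$, and CMDS attains it without knowing the law of $\nu$. In the setting of (b), no rule that controls the FDP has asymptotically more than $1/(1-q)$ times as many true discoveries as CMDS, whichever admissible labeling is the true one.

### 2.3 Recovering the full-data selection

We next compute $r^*$ when the same asymptotically Gaussian estimator, possibly soft-thresholded, is used on both halves. Let $\theta\sim G\ne\delta_0$, and let $Z,W_b,W_b'$ be independent standard Normal variables, independent of $\theta$. Put

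$$A=\theta+Z,\qquad P=2\Phi(-|A|),\qquad Y_b=\sqrt\rho\,A+\sqrt{1-\rho}\,W_b ,$$

$$M_b=\varsigma\Big[(|Y_b|-d)\,\mathbb 1\big(|Y_b|>|W_b'|+d\big)-(|W'_b|-d)\,\mathbb 1\big(|W'_b|>|Y_b|+d\big)\Big].\tag{3}$$

Formula (3) is the statistic (1) for the two estimates $\varsigma(Y_b\pm W_b')/2$, soft-thresholded at $\varsigma d/2$. Here $A$ is the full-data z-score, $P$ is its p-value, and $\rho$ is the relative efficiency of one split.

**Assumption 3.** (Gaussian limit) The splits are i.i.d. given the data, and $m\to\infty$. There are statistics $P_j\in[0,1]$, not depending on the splits, such that for every $\ell$ the empirical distribution of $(\mathbb 1(j\in S_0),P_j,M_{j1},\dots,M_{j\ell})$ converges weakly in probability to the law of $(\mathbb 1(\theta=0),P,M_1,\dots,M_\ell)$. Here $\varsigma>0$, $0<\rho\le1$ and $d\ge0$, with $d=0$ if $\rho=1$.

CMDS is given none of $P_j$, $G$, $\varsigma$, $\rho$ and $d$. Let $f_P$ be the density of $P$, and let $\bar\pi_0=f_P(1)=\mathbb Ee^{-\theta^2/2}$. This is the largest null proportion compatible with the law of $P$ (Genovese and Wasserman, 2004). For $q<\bar\pi_0$, let $u^*\in(0,1)$ solve $\bar\pi_0u=q\,\mathbb P(P\le u)$, and put

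$$S^*=\{j:P_j\le u^*\}.$$

This is the limit of the adaptive Benjamini–Hochberg procedure, run on the full-data p-values at level $q/\bar\pi_0$.

**Proposition 3.** *Under Assumption 3, $\mathcal W=\{\pi/f_P(P):0\le\pi\le\bar\pi_0\}$. Consequently, for $q<\bar\pi_0$, we have $r^*=\mathbb P(P\le u^*)$, and CMDS satisfies*

$$\lim_{K\to\infty}\ \limsup_{p\to\infty}\ \frac1p\,\mathbb E\,|\widehat S\,\triangle\,S^*|=0 .$$

The first claim says that a group of features has symmetric mirror statistics only if its full-data p-values are uniform. So repeated splitting recovers the cutoff as well as the ranking. The last claim also shows that the randomness of the splits and of the rounding disappears in the limit.

### 2.4 The number of splits for rare signals

When the relevant features are rare, the growth rate of $m$ matters. Let the rows of the array be independent copies of (3), with $\varsigma=1$, $d=0$ and $\rho<1$. Let $\theta=\mu\sqrt{2\log p}$ with probability $p^{-\zeta}$ and $\theta=0$ otherwise, where $\mu>0$ and $0<\zeta<\rho$. The expected number of relevant features is $k=p^{1-\zeta}$. For $m=\lceil p^\xi\rceil$ with $\xi\ge0$, define

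$$\xi^*=\frac{\zeta(1-\rho)}\rho,\qquad\bar\xi=\min(\xi,\xi^*),\qquad\mu^*(\xi)=\frac{\sqrt{\zeta+\bar\xi}-\sqrt{(1-\rho)\bar\xi}}{\sqrt\rho}.$$

**Proposition 4.** *(a) If $\mu>\mu^*(\xi)$, then CMDS with $\kappa=1$, $K=p$ and $\alpha=1/p$ has power tending to one.*

*(b) If $\mu<\mu^*(\xi)$ and $\rho\ge1/2$, there is an admissible labeling under which every aggregation rule satisfies $\mathbb P(|\widetilde S|\ge\epsilon k,\ \mathrm{FDP}\le1-\epsilon)\to0$ for all $\epsilon>0$.*

In case (b), a rule that controls the FDR at level $q$ has power at most $q+o(1)$, which can be achieved without looking at the data.

**Remark 1.** The function $\mu^*$ decreases strictly from the single-split boundary $\sqrt{\zeta/\rho}$ at $\xi=0$ to the full-data boundary $\sqrt\zeta$ at $\xi=\xi^*$. Dai et al. observed that the power of MDS levels off after roughly 50 to 200 splits. Proposition 4 shows that, for a valid rule, the number required is $(p/k)^{(1-\rho)/\rho+o(1)}$, which grows as the signals become rarer.

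## 3 Specializations for Different Statistical Models

Throughout this section, $y=X\beta+\varepsilon$ with $\varepsilon\sim N(0,\sigma^2I_n)$ and fixed $\sigma>0$, where $X$, $\beta$ and $\varepsilon$ are independent. The splits are uniform over equal halves, $m\to\infty$, and $p/n\to\gamma$.

### 3.1 Least squares with correlated features

Let the rows of $X$ be i.i.d. $N(0,\Sigma)$, where $\Sigma=\Omega^{-1}$ is unknown and has a bounded condition number. Let $0<\gamma<1/2$, and let $\beta_j=\sigma\theta_j\sqrt{\Omega_{jj}/(n-p)}$ with $\theta_j$ i.i.d. from $G\neq\delta_0$. We run least squares on each half, divide coordinate $j$ by $v_j=[(X^\top X)^{-1}]_{jj}^{1/2}$, and apply (1).

**Proposition 5.** *If $\log m=o(n)$, then Assumption 1(b) holds with $\kappa=O_P(1)$. Assumption 3 holds with $d=0$ and $\rho=(1-2\gamma)/(1-\gamma)$, where $P_j$ is the two-sided p-value of the full-data least squares z-test.*

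**Remark 2.** The loss that CMDS recovers can be total. DS selects at most $(1-q)^{-1}\sup_t\sum_js_t(M_{j1})$ features. As $\gamma\uparrow1/2$, the law of $Y_1$ tends to $N(0,1)$ in total variation, so the limiting fraction selected by DS tends to zero. In contrast, $r^*$ does not depend on $\gamma$. For $\gamma=0.4$, $q=0.1$ and $G=0.9\delta_0+0.1\delta_4$, the limiting power is about $0.25$ for DS and $0.93$ for CMDS.

The inclusion-rate cutoff of MDS is not valid in this model.

**Proposition 6.** *In the setting of Proposition 5, for all $q,\epsilon\in(0,1)$ there is a three-point distribution $G$ for which the FDP of MDS converges in probability to a limit greater than $1-\epsilon$.*

The example uses rare and weak signals, so it does not conflict with the guarantee of Dai et al. under ranking consistency.

### 3.2 The Lasso in high dimensions

Let the entries of $X$ be i.i.d. $N(0,2/n)$, and let $\gamma\in(0,\infty)$. Let the $\beta_j$ be i.i.d. from a fixed bounded law with $0<\mathbb P(\beta_j\ne0)<1$. On each half $I$ we minimize $\frac12\|y_I-X_Ix\|^2+\lambda\|x\|_1$ for a fixed $\lambda>0$, and apply (1) to the two solutions. No debiasing is done, and sure screening fails in this regime.

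**Proposition 7.** *Assumption 1(b) holds with $\kappa=1$. Assumption 3 holds with $d>0$ and $0<\rho<1$, where $P_j$ is a nonincreasing function of the conditional probability, given the data, that the Lasso selects feature $j$ on a random half.*

Thus CMDS converges to stability selection (Meinshausen and Bühlmann, 2010), with the cutoff one would use if the null distribution of the selection probabilities were known.

## 4 Concluding Remarks

We have shown that one linear program turns repeated data splits into a selection that is valid in finite samples and asymptotically unimprovable. In Gaussian limits it coincides with the full-data oracle.

Several limitations remain. First, optimality is among rules that see only the mirror statistics and are valid under Assumption 1. Rules that exploit a known model can need far fewer splits. Second, Proposition 3 rests on a deconvolution, so convergence may be slow when $\rho$ is small, and we have not studied CMDS by simulation. Third, Proposition 3 uses the same estimator on both halves and does not cover Lasso + OLS. Finally, Proposition 4 is proved only for the idealized Gaussian array, and its lower bound is open for $\rho<1/2$.

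## 5 Supplementary Materials

### 5.1 Proofs

We write $H$ and $h$ for the distribution function and density of $|N(0,1)|$, and $\bar\Phi=1-\Phi$. When the splits are i.i.d. given the data, every bounded $g$ and every $\ell\le m$ satisfy

$$\mathbb E\Big|\frac1m\sum_{b\le m}g(M_{jb})-\frac1\ell\sum_{b\le\ell}g(M_{jb})\Big|\le\frac{2\|g\|_\infty}{\sqrt\ell}.\tag{4}$$

#### 5.1.1 Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Case (i) follows from $\cosh\lambda\le e^{\lambda^2/2}$.

For (ii) we use Theorem 1 of Chen et al. (2015): if a centered Gaussian vector $T$ has correlation matrix $\preceq\kappa I$, then $\mathbb E\prod_jf_j(T_j)\le\prod_j(\mathbb Ef_j(T_j)^\kappa)^{1/\kappa}$ for all $f_j\ge0$. Apply it given $\mathcal F_b$, with $T=\widehat\beta^{(2)}_{S_0}$ and

$$f_j=\exp\{\lambda s_t(M_{jb})-\kappa_b\lambda^2|s_t(M_{jb})|/2\}.$$

Since $s_t(M_{jb})$ is an odd function of $T_j$, the same bound on $\cosh$ gives $\mathbb E[f_j^{\kappa_b}\mid\mathcal F_b]\le1$. Replacing $\kappa_b$ by $\kappa$ only lowers the integrand. ∎

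*Proof of Lemma 2.* Let $D_t=\sum_{j\in S_0}\bar s_{jt}$. Under (a), $\sum_{j\in S_0}s_t(M_{jb})$ has mean zero and is a difference of two counts, each of variance at most $v$. Hence $\mathbb ED_t^2\le4v$, and Chebyshev's inequality with a union bound gives the claim.

Under (b), let $\Gamma_t=(\kappa/m)\sum_b\sum_{j\in S_0}|s_t(M_{jb})|\le\kappa p$. Jensen's inequality over $b$ gives $\mathbb E\exp(\lambda D_t-\lambda^2\Gamma_t/2)\le1$. Integrating over $\lambda\sim N(0,1)$, as in de la Peña et al. (2004), yields

$$\mathbb E\Big[(1+\Gamma_t)^{-1/2}\exp\frac{D_t^2}{2(1+\Gamma_t)}\Big]\le1 .$$

So with probability at least $1-\alpha$, $D_t^2\le\omega(1+\Gamma_t)$ for all $t\in\mathcal T$. Since $\Gamma_t\le\kappa(2N_t^-+|D_t|)$, solving the quadratic inequality gives $|D_t|\le\Delta_t$. ∎

#### 5.1.2 Proof of Proposition 1

On the event of Lemma 2, (2) gives $\sum_{j\in S_0}\widehat\phi_j\le(q-\alpha)R$. This sum is the conditional mean of $|\widehat S\cap S_0|$ under the rounding, and it also bounds the conditional variance. The first two claims follow, the second by Chebyshev's inequality.

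For the last claim, let $a$ be the unit vector at $t$ and let $\phi_j=m^{-1}\sum_b\mathbb 1(M_{jb}>t)$. Then $\sum_j\phi_j=N_t^+$ and $\widehat V(\phi,a)=N_t^-+\Delta_t$, so this pair is feasible. ∎

#### 5.1.3 Proof of Proposition 2

Let $\mathcal G$ be the space of odd, compactly supported $C^1$ functions. A weight $w\in\mathcal B$ lies in $\mathcal W$ exactly when $\mathbb E[w\,\nu(g)]=0$ for all $g\in\mathcal G$. The sets $\mathcal B$ and $\mathcal W$ are convex and weakly compact in $L^2$. As in classical moment problems, Sion's minimax theorem gives

$$\inf_{g\in\mathcal G}\mathbb E\big(\phi-\nu(g)\big)_+=\inf_{g\in\mathcal G}\max_{w\in\mathcal B}\mathbb E\big[w(\phi-\nu(g))\big]=\max_{w\in\mathcal W}\mathbb E[\phi w].\tag{5}$$

The function $\Lambda$ is convex with $\Lambda(0)=0$, so $\Lambda(r)/r$ is nondecreasing.

*Part (a).* If $q<q_0$, then $r^*=0$ and there is nothing to prove. Let $q>q_0$, and fix $r\in(0,r^*)$ with $r>r^*-\epsilon$. There are $r_1<r<r_2$ with $\Lambda(r_1)<qr_1$ and $\Lambda(r_2)\le qr_2$, so $\Lambda(r)<qr$ by convexity. By (5), there are $\phi\in\mathcal B$, $g\in\mathcal G$ and $\delta>0$ with

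$$\mathbb E\phi=r,\qquad\mathbb E(\phi-\nu(g))_+\le qr-2\delta .$$

Put $a_{i/K}=g(i/K)-g((i-1)/K)$. For all $K$ beyond some $K_0$, we have $\|a\|_1\le\int|g'|\le K$ and $\|\sum_ta_ts_t-g\|_\infty\le\delta$. In particular, $\sum_t|a_t|\Delta_t=o_P(p)$.

Let $\eta>0$. Since $\phi$ is a function of $(M_b)_{b\le m_\infty}$, there are a finite $\ell$ and a continuous $\psi:\mathbb R^\ell\to[0,1]$ with $\mathbb E|\psi(M_1,\dots,M_\ell)-\phi|\le\eta$. We take $\ell=m_\infty$ if $m_\infty$ is finite. Otherwise we take $\ell$ so large that $\|g\|_\infty/\sqrt\ell\le\eta$.

Set $\phi_j=\psi(M_{j1},\dots,M_{j\ell})$. Assumption 2 gives $p^{-1}\sum_j\phi_j\ge r-\eta-o_P(1)$ and

$$\frac1p\sum_j\Big(\phi_j-\frac1\ell\sum_{b\le\ell}g(M_{jb})\Big)_+\le qr-2\delta+2\eta+o_P(1).$$

If $m_\infty$ is finite, then $m=\ell$ eventually. Otherwise, by (4) and Markov's inequality, replacing the average over $\ell$ splits by that over $m$ splits adds at most $\sqrt\eta$, except with probability $2\sqrt\eta$. Outside that event,

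$$\widehat V(\phi,a)/p\le qr-\delta+2\eta+\sqrt\eta+o_P(1).$$

For small $\eta$ the pair is therefore feasible, with $\sum_j\phi_j\ge(r^*-\epsilon)p+1$, with probability at least $1-2\sqrt\eta-o(1)$. The algorithm does not depend on $\eta$, so we may let $\eta\to0$.

*Part (b).* We may assume $r\le1$, so that $\Lambda(r)>qr$. By the minimax theorem again, some $w\in\mathcal W$ has $\min_{\phi\in\mathcal B,\,\mathbb E\phi=r}\mathbb E[\phi w]=\Lambda(r)$. The minimizer selects the smallest values of $w$. Hence, for an $r$-quantile $u$ of $w$,

$$ur-\mathbb E(u-w)_+=\Lambda(r).$$

Let $w_j$ be the value of $w$ on row $j$. Given all the rows, declare each $j$ null independently with probability $w_j$. For bounded odd $g$ and $b\le m_\infty$ we have $\mathbb E[w\,g(M_b)]=\mathbb E[w\,\nu(g)]=0$, so this labeling is admissible. Every set $\widetilde S$ with $|\widetilde S|\ge rp$ satisfies

$$\frac1{|\widetilde S|}\sum_{j\in\widetilde S}w_j\ \ge\ u-\frac1{rp}\sum_{j=1}^p(u-w_j)_+\ \xrightarrow{\ P\ }\ \frac{\Lambda(r)}r>q .$$

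Given the rows and $\widetilde S$, the left side is the mean of the FDP, whose variance is at most $1/(rp)$. This proves (b). ∎

#### 5.1.4 Proof of Proposition 3

*Step 1: identification of $\mathcal W$.* In this step we may take $\varsigma=1$. Given $A$, the $M_b$ are i.i.d. with a law that depends only on $|A|$, and this law is $\nu$. It determines $|A|$, since $\nu(0,\infty)$ is strictly increasing in $|A|$. So functions of $\nu$ are the same as functions of $P$.

For $w\in\mathcal B$, let $F(x)=\mathbb E[w\,\mathbb 1(|Y_1|\le x)]$ and $f=F'$. By (3), for $x>0$ the measure $\mathbb E[w\nu]$ has density $f(x+d)H(x)$ at $x$ and $h(x+d)F(x)$ at $-x$. Thus $w\in\mathcal W$ if and only if

$$f(x+d)H(x)=h(x+d)F(x)\quad\text{for almost every }x>0.\tag{6}$$

We claim that (6) forces $Q=F/H$ to be constant. If $d=0$, it says that $Q'=0$ almost everywhere, and $Q$ is locally absolutely continuous.

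If $d>0$, then $\rho<1$. So $f$ is a symmetrized Gaussian convolution and extends to an even real-analytic function on $\mathbb R$. Extend $F$ and $H$ as odd functions. By analyticity, (6) then holds on all of $\mathbb R$. Since $Q$ and $f/h$ are even, for $x>0$ we get

$$Q(x)=\frac fh(x+d)=\frac fh(-x-d)=Q(-x-2d)=Q(x+2d).$$

A periodic function with a limit at infinity is constant, which proves the claim.

Hence $w\in\mathcal W$ if and only if $F=\pi H$, where $\pi=\mathbb Ew$. Let $\chi$ be the Fourier transform of the symmetrized, $w$-weighted law of $A$. The identity $F=\pi H$ is equivalent to

$$\chi(\sqrt\rho\,s)\,e^{-(1-\rho)s^2/2}=\pi e^{-s^2/2}\quad\text{for all }s,$$

that is, to $\chi(s)=\pi e^{-s^2/2}$. This says that the $w$-weighted law of $P$ is $\pi$ times the uniform law, or $w=\pi/f_P(P)$.

Finally, $f_P(2\bar\Phi(x))=\mathbb E[e^{-\theta^2/2}\cosh(\theta x)]$, so $f_P$ decreases strictly from $\infty$ to $\bar\pi_0$. Therefore $w\le1$ exactly when $\pi\le\bar\pi_0$.

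*Step 2: the value $r^*$.* Let $w(u)=\bar\pi_0/f_P(u)$, which is continuous and strictly increasing on $[0,1]$. By Step 1, $\Lambda(r)=\mathbb E[w(P)\mathbb 1(P\le u)]=\bar\pi_0u$, where $\mathbb P(P\le u)=r$. Hence $q_0=0$ and $r^*=\mathbb P(P\le u^*)$. Also $w(u^*)>q$, because $\mathbb E[w(P)\mid P\le u^*]=q$.

*Step 3: convergence of the selection.* Fix $\epsilon>0$ and a constant $K\ge K_0$ as in Proposition 2(a). Let $w_j=w(P_j)$. For $t\in\mathcal T$, the points $\pm t$ are not atoms of $M_1$, so $p^{-1}\sum_jw_js_t(M_{j1})\to0$ in $L^1$. The splits are exchangeable and $\|\widehat a\|_1\le K$, so $\sum_jw_jJ_j(\widehat a)=o_P(p)$. Feasibility now gives

$$\sum_jw_j\widehat\phi_j\le\sum_j\big(\widehat\phi_j-J_j(\widehat a)\big)_++o_P(p)\le q\sum_j\widehat\phi_j+o_P(p).$$

The weights $\phi_j^*=\mathbb 1(P_j\le u^*)$ satisfy $\sum_jw_j\phi_j^*=q\sum_j\phi_j^*+o_P(p)$. Each product $(\widehat\phi_j-\phi_j^*)(w_j-w(u^*))$ is nonnegative, so

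$$\sum_j|\widehat\phi_j-\phi_j^*|\,|w_j-w(u^*)|\le(w(u^*)-q)\sum_j(\phi_j^*-\widehat\phi_j)+o_P(p)\le\epsilon p+o_P(p).$$

It follows that

$$\frac1p\sum_j|\widehat\phi_j-\phi_j^*|\le\sqrt\epsilon+\mathbb P\big(|w(P)-w(u^*)|\le\sqrt\epsilon\big)+o_P(1).$$

The left side is the conditional mean of $|\widehat S\triangle S^*|/p$. Letting $\epsilon\to0$ completes the proof. ∎

#### 5.1.5 Proof of Proposition 4

Write $L=\sqrt{2\log p}$, and let $S_1$ be the set of relevant features, so that $|S_1|=(1+o_P(1))k$.

*Part (a).* Since $\mu>\mu^*(\xi)$, we can choose $z$ with

$$\sqrt{\zeta+\bar\xi}<z<\sqrt\rho\,\mu+\sqrt{(1-\rho)\bar\xi}.$$

Let $t$ be the first grid point above $zL$, and let $a$ equal $p^{\bar\xi}$ at $t$ and zero elsewhere.

Almost all relevant features have $A\ge\mu L-\sqrt L$. For these, $\mathbb P(M_1>t\mid A)\ge p^{-\bar\xi+\delta}$ for some $\delta>0$ if $\xi>0$. If $\xi=0$, this probability tends to one and $m=1$. Since $m\ge p^{\bar\xi}$, in both cases all but $o_P(k)$ relevant features exceed $t$ in at least a fraction $p^{-\bar\xi}$ of the splits. Hence

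$$\widehat V(\mathbb 1_{S_1},a)\le o_P(k)+p^{\bar\xi}(N_t^-+\Delta_t)=o_P(k).$$

The last step uses $\mathbb EN_t^-\le p^{1-z^2}$, the bound $\Delta_t=O(\log p)(1+N_t^-)$, and $\zeta+\bar\xi\le\zeta/\rho<1$.

For small $\epsilon>0$, we can therefore add total weight $(q/(1-q)-\epsilon)k$ on other features and remain feasible with probability tending to one. Thus $|\widehat S|\ge(1-o_P(1))k/(1-q)$. By Proposition 1, at least a fraction $1-q-o_P(1)$ of the selected features are relevant. So the power tends to one.

*Part (b).* Let $\mathbb E_0$ and $\mathbb E_1$ refer to one null row and one relevant row. Write $\bar g=m^{-1}\sum_bg(M_b)$. The event

$$E=\big\{|A-\mu L|\le\sqrt L,\ \ \max_{b\le m}|W_b|\le\sqrt\xi L+\sqrt L\big\}$$

has probability tending to one for a relevant row. We will show that, for some $\delta_p\to0$ and all bounded odd $g$,

$$p^{-\zeta}\big|\mathbb E_1[\mathbb 1_E\,\bar g]\big|\le\delta_p(1-p^{-\zeta})\,\mathbb E_0|\bar g| .\tag{7}$$

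*Step 1: (7) implies (b).* By the Hahn–Banach theorem in $L^1$, there is a permutation-invariant function $\psi$ of the row, with $|\psi|\le\delta_p$, such that for all bounded odd $g$,

$$(1-p^{-\zeta})\mathbb E_0[\psi\bar g]=-p^{-\zeta}\mathbb E_1[\mathbb 1_E\bar g].$$

Relabel the rows independently. A truly null row is declared null with probability $1-\delta_p+\psi$, and a relevant row is declared null exactly when $E$ holds. Since $\mathbb E_0\bar g=0$ and the splits are exchangeable, this labeling is admissible.

Apart from $o_P(k)$ rows, every row is declared null with conditional probability at least $1-2\delta_p$. Markov's inequality gives (b).

*Step 2: the case $\mu^2<\zeta$.* On $E$, the likelihood ratio of a relevant row to a null row, latent variables included, is $\exp(\mu LA-\mu^2L^2/2)=p^{\mu^2+o(1)}$. This gives (7).

From now on let $\mu^2\ge\zeta$. Then $\mu<\mu^*(\xi)$ forces $\xi<\xi^*$, and $\xi^*\le\zeta$ because $\rho\ge1/2$.

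*Step 3: cancellation within a row is limited.* Let $g_1,\dots,g_m$ be i.i.d., and let $g_b'$ be independent copies. Jensen's and Lévy's inequalities give

$$\mathbb E\max_b|g_b|\le|\mathbb Eg_1|+\mathbb E\max_b|g_b-g_b'|\le|\mathbb Eg_1|+2\,\mathbb E\Big|\sum_b(g_b-g_b')\Big|\le5\,\mathbb E\Big|\sum_bg_b\Big| .\tag{8}$$

We apply this given $A$, with $g_b=g(M_b)$.

Let $f_A$ be the density of $Y_1$ given $A$. The measure $\nu'$ with density $H(x)\min\{f_A(x),1/m\}/L$ on $(0,L)$ is dominated by the conditional law $\nu$ of $M_1$, and has mass at most $1/m$. Mark each split independently with probability $(d\nu'/d\nu)(M_b)$. Restricting to the event that exactly one split is marked shows that $\mathbb E[\max_b|g_b|\mid A]\ge(m/e)\int|g|\,d\nu'$. Therefore

$$\mathbb E_0|\bar g|\ge\frac1{5eL}\int_0^L|g(x)|\,H(x)\,\mathbb E_0\min\{f_A(x),1/m\}\,dx .\tag{9}$$

Define the continuous function

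$$\mathcal E(z)=\min\big\{u^2+\max(v^2,\xi):\ \sqrt\rho\,u+\sqrt{1-\rho}\,v=z\big\}.$$

Integrate $A$ over a unit interval around $uL$, where $u$ is the minimizer. This gives $\mathbb E_0\min\{f_A(zL),1/m\}\ge p^{-\mathcal E(z)-o(1)}$, uniformly for $z\in[0,1]$.

*Step 4: comparison with a relevant row.* By exchangeability, it suffices to bound $p^{-\zeta}\mathbb E_1[\mathbb 1_E|g(M_1)|]$.

At $-x<0$, the density of $M_1$ is $h(x)\mathbb P_1(|Y_1|\le x)\le h(x)H(x)$, and the right side is the null density. By (8), negative values thus contribute at most $5mp^{-\zeta}\mathbb E_0|\bar g|$. This is $o(1)\,\mathbb E_0|\bar g|$, since $\xi<\zeta$.

For positive values, put $c=\sqrt{(1-\rho)/\rho}\le1$, $y_0=\sqrt\xi$ and $z(y)=\sqrt\rho(\mu+cy)$. Our assumptions give

$$y_0<c\mu,\qquad z(-y_0)>0,\qquad z(y_0)^2<\zeta+\xi<1 .$$

On $E$, a positive $M_1$ equals $z(y)L$ for some $|y|\le y_0+o(1)$. Its sub-density at that point is at most $H(z(y)L)\,p^{-y^2+o(1)}$. By (9) and continuity, it remains to prove that

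$$\max_{|y|\le y_0}\{\mathcal E(z(y))-y^2\}<\zeta .\tag{10}$$

Let $y_1$ solve $\sqrt{1-\rho}\,z(y_1)=y_0$. Then $y_1<y_0$, because $\sqrt{1-\rho}\,z(y_0)=\rho c\mu+(1-\rho)y_0>y_0$.

- For $y_1\le y\le y_0$, take $(u,v)=(\sqrt\rho\,z,\sqrt{1-\rho}\,z)$. This bounds the expression in (10) by $z(y)^2-y^2$, whose derivative is $2\rho(c\mu-y)>0$.
- For $y\le y_1$, take $(u,v)=(\mu-c(y_0-y),\,y_0)$. This gives the bound $\mu^2-2(c\mu-y_0)(y_0-y)-(1-c^2)(y_0-y)^2$, which is also increasing in $y$.

The two bounds agree at $y_1$. So the maximum in (10) is at most $z(y_0)^2-\xi<\zeta$. This proves (7). ∎

#### 5.1.6 Proof of Proposition 5

For a set $I$ of rows, let $\Gamma_I=X_I^\top X_I$. Except with probability exponentially small in $n$, the Gram matrix of the full sample or of a given half has a bounded condition number. Apply Lemma 1(ii), conditioning on $X$, $\beta$, the split and the first-half responses. Take $\kappa_b$ to be the largest eigenvalue of the correlation matrix of the second-half estimator. A union bound over $b$ gives $\kappa=O_P(1)$.

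Given $X$, $\beta$ and the splits, the estimators $\widehat\beta_I$ are jointly Gaussian with mean $\beta$ and covariances $\sigma^2C_{IJ}$, where

$$C_{IJ}=\Gamma_I^{-1}\Gamma_{I\cap J}\Gamma_J^{-1}.$$

We claim that $(n-p)(C_{IJ})_{jj}/\Omega_{jj}$ has a law not depending on $j$, and converges in probability to

- $2/\rho$, if $I=J$ is a half;
- $0$, if $I$ and $J$ are complementary halves;
- $1$, if $I$ or $J$ is the full sample, or if they are halves from different splits.

By whitening and rotational invariance, it suffices to prove the claim for $\Sigma=I$. All cases but the one of different splits follow from $C_{II^c}=0$, $C_{I,[n]}=\Gamma_{[n]}^{-1}$ and $1/(\Gamma_I^{-1})_{jj}\sim\chi^2_{|I|-p+1}$.

The remaining case reflects the known efficiency of least squares ensembles (LeJeune et al., 2020), and we verify it directly. Both $|I\cap J|$ and $|I\setminus J|$ equal $n/4+o_P(n)$. Put $u=1-2\gamma$ and $T=\operatorname{tr}(\Gamma_J^{-1}\Gamma_I^{-1})\asymp1/n$.

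With probability tending to one, $\Gamma_I$, $\Gamma_J$ and their leave-one-out versions have all eigenvalues of order $n$. Removing a row $x_i$ then changes $T$ by $O(n^{-2})$. By the Hanson–Wright inequality, $1+x_i^\top\Gamma_{I\setminus i}^{-1}x_i\to1/u$ uniformly in $i$, and likewise for $J$. The Sherman–Morrison formula and the same inequality give, uniformly in $i$,

$$x_i^\top\Gamma_J^{-1}\Gamma_I^{-1}x_i=\begin{cases}(u^2+o_P(1))\,T,&i\in I\cap J,\\(u+o_P(1))\,T,&i\in I\setminus J.\end{cases}$$

The sum over $i\in I$ is $\operatorname{tr}\Gamma_J^{-1}\to2\gamma/u$, and the sum over $i\in I\cap J$ is $\operatorname{tr}C_{IJ}$. Hence

$$\operatorname{tr}C_{IJ}\to\frac{2\gamma}u\cdot\frac{u}{1+u}=\frac\gamma{1-\gamma}.$$

The law of $C_{IJ}$ is invariant under orthogonal conjugation, and $\|C_{IJ}\|=O_P(1/n)$. So $(C_{IJ})_{jj}=p^{-1}\operatorname{tr}C_{IJ}+o_P(1/n)$, which proves the claim.

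Now return to general $\Sigma$, and let $A_j=\widehat\beta_{[n],j}/(\sigma v_j)$. By the claim, the conditional means and covariances of $A_j$ and the normalized half-sample estimates converge to those of $A$ and $\varsigma(Y_b\pm W_b')/2$ given $\theta=\theta_j$, with $\varsigma=2\sigma/\sqrt\rho$.

The linear maps from $\varepsilon$ to these vectors of estimates have operator norm $O_P(1)$. By the Gaussian Poincaré inequality, the average over $j$ of a bounded Lipschitz test function has conditional variance $O_P(1/p)$. Together with the law of large numbers for the $\theta_j$, this proves convergence of the empirical distribution. The map (1) is almost surely continuous under the limit, so Assumption 3 follows. ∎

#### 5.1.7 Proof of Proposition 6

*Step 1: the limit of MDS.* Rescale so that $\varsigma=1$. Let $F$ be the distribution function of $|Y_1|$. The function

$$l(x)=F'(x)/h(x)=\mathbb E\big[e^{-\rho\theta^2/2}\cosh(\sqrt\rho\,\theta x)\big]$$

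is strictly increasing and log-convex. The ratio of the densities of $M_1$ at $-x$ and at $x$ is $\psi=F/(Hl)$. It satisfies

$$\psi(0+)=1,\qquad\psi<1,\qquad\psi'=(h/H)(1-\psi)-(l'/l)\psi .$$

At a critical point, $\psi''=(h/H)'(1-\psi)-(l'/l)'\psi<0$. So $\psi$ has no local minimum, and it is therefore strictly decreasing. Hence $\mathbb P(M_1<-t)/\mathbb P(M_1>t)$ is strictly decreasing too. If this ratio equals $q$ at some $\tau>0$, the DS cutoff converges in probability to $\tau$.

Let $\pi(A)=\mathbb P(M_1>\tau\mid A)$, which is continuous and strictly increasing in $|A|$. For each split,

$$\mathbb E\sum_j\Big|\frac{\mathbb 1(j\in\widehat S^{(b)})}{|\widehat S^{(b)}|\vee1}-\frac{\mathbb 1(M_{jb}>\tau)}{p\,\mathbb E\pi}\Big|\to0 .$$

Averaging over $b$, and using (4) and Proposition 5, gives $\sum_j|\widehat I_j-\pi(A_j)/(p\,\mathbb E\pi)|\to0$ in probability. So MDS agrees with $\{j:|A_j|>t_0\}$ up to $o_P(p)$ features, where $t_0$ is the $q$-quantile of $|A|$ given $M_1>\tau$. Its FDP converges to $\mathbb P(\theta=0\mid|A|>t_0)$.

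*Step 2: the choice of $G$.* Fix $\delta_1,\delta_2>0$ and $\eta_1,\eta_2>0$ with $\eta_1+\eta_2=1-q$. For large $T$, let $G$ put mass

$$(2\eta_i/q)\exp(-\sqrt\rho\,\theta_iT+\rho\theta_i^2/2)$$

at $\theta_i=\delta_i/\sqrt{1-\rho}$ for $i=1,2$, and the remaining mass at zero.

For fixed $u$, as $T\to\infty$, both $\mathbb P(M_1<-T-u)$ and $\mathbb P(M_1>T+u,\theta=0)$ are asymptotic to $2\bar\Phi(T+u)$. By Mills' ratio,

$$\mathbb P(M_1>T+u,\ \theta=\theta_i)\sim2\bar\Phi(T+u)\,(\eta_i/q)\,e^{\sqrt\rho\,\theta_iu}.$$

Hence $\tau$ exists and equals $T+o(1)$. Given $M_1>\tau$, the three values of $\theta$ have limiting probabilities $q,\eta_1,\eta_2$. Under the same conditioning, $|Y_1|=T+o_P(1)$, and $Y_1>0$ with probability tending to one when $\theta\ne0$.

Given $(Y_1,\theta)$, we have $A\sim N(\sqrt\rho\,Y_1+(1-\rho)\theta,\ 1-\rho)$. It follows that $t_0=\sqrt\rho\,T+x\sqrt{1-\rho}+o(1)$, where $x$ solves

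$$q\Phi(x)+\eta_1\Phi(x-\delta_1)+\eta_2\Phi(x-\delta_2)=q .$$

Another application of Mills' ratio yields

$$\mathbb P(\theta=0\mid|A|>t_0)\to\frac q{q+\sum_i\eta_ie^{\delta_ix-\delta_i^2/2}} .$$

As $\delta_1\to0$ and $\delta_2\to\infty$, we have $\Phi(x)\to q/(q+\eta_1)$, so $x$ stays bounded and the right side tends to $q/(q+\eta_1)$. It remains to choose $\eta_1$ small, then $\delta_1$ and $\delta_2$, and then $T$. ∎

#### 5.1.8 Proof of Proposition 7

The Lasso solution is almost surely unique. Changing the signs of any null columns in the second half preserves the law of the data, and changes exactly the signs of the corresponding mirror statistics. So Lemma 1(i) applies.

For Assumption 3, fix $\ell$ splits. On each of the $2\ell$ halves, run approximate message passing from $x_I^0=0$ and $z_I^0=y_I$:

$$x_I^{i+1}=\eta(x_I^i+X_I^\top z_I^i;\chi_i),\qquad z_I^{i+1}=y_I-X_Ix_I^{i+1}+\tfrac2n\|x_I^{i+1}\|_0\,z_I^i .$$

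Here $\eta(\cdot;\chi)$ denotes soft thresholding at $\chi$. We use three published results.

1. *State evolution for matrix-valued iterates* (Javanmard and Montanari, 2013; Gerbelot and Berthier, 2023). After padding each $z_I^i$ with zeros, the $2\ell$ recursions form one such iteration on $X$, with the row memberships as side information. Hence the empirical distribution over $j$ of $\beta_j$ and the $(x_I^i+X_I^\top z_I^i)_j$ converges to the law of $\beta$ and the $\beta+Z_I^i$. The vector $(Z_I^i)_I$ is centered Gaussian and independent of the scalar $\beta$, with
$$\mathbb E[Z_I^iZ_J^i]=o_{IJ}\big(\sigma^2+2\gamma\,\mathbb E[e_I^ie_J^i]\big),\qquad e_I^0=-\beta,\qquad e_I^{i+1}=\eta(\beta+Z_I^i;\chi_i)-\beta,$$
where $o_{IJ}=\lim2|I\cap J|/n$.
2. *Convergence to the Lasso* (Bayati and Montanari, 2012). There are deterministic $\chi_i\to\chi>0$ such that $\tau_i^2=\operatorname{Var}Z_I^i\to\tau^2\in(0,\infty)$ and $\lim_{i\to\infty}\lim_{p\to\infty}p^{-1}\|x_I^i-\widehat\beta_I\|^2=0$.
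3. *Support size* (Su et al., 2017). In probability, $p^{-1}\|\widehat\beta_I\|_0\to\mathbb P(|\beta+\tau Z|>\chi)$.

Equations of this type for two overlapping subsamples appear in Koriyama et al. (2024).

The overlap $o_{IJ}$ is $0$ for complementary halves and $1/2$ for halves from different splits. So all pairs of the latter kind share one covariance $c_i$. By the Cauchy–Schwarz inequality, $c_i\le\tau_i^2/2$. By induction, $c_i\ge\sigma^2/2$: if $c_i\ge0$, then $e_I^{i+1}$ and $e_J^{i+1}$ are i.i.d. given $\beta$ and a common Gaussian factor, so $\mathbb E[e_I^{i+1}e_J^{i+1}]\ge0$. Moreover,

$$\tau_{i+1}^2-2c_{i+1}=\gamma\,\mathbb E(e_I^{i+1}-e_J^{i+1})^2$$

is bounded away from zero, because $Z_I^i$ and $Z_J^i$ have correlation in $[0,1/2]$, while $\tau_i$ and $\chi_i$ converge to positive limits. Along a subsequence, then, $c_i\to\rho\tau^2/2$ with $0<\rho<1$.

By results 1 and 2, the joint empirical distribution of the Lasso estimates converges to the law of the variables $\eta(\varsigma(Y_b\pm W_b')/2;\chi)$, where $\varsigma=\sqrt2\,\tau$ and $\theta=\sqrt{2/\rho}\,\beta/\tau$. By result 3, the limiting fraction of coordinates with $0<|\widehat\beta_{I,j}|\le\epsilon$ vanishes as $\epsilon\to0$. The same holds for the $\beta_j$ by the law of large numbers. So the convergence extends to the signs and the null indicators, and yields (3) with $d=2\chi/\varsigma$.

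In the limit, the probability given $A$ that a half-sample estimate is nonzero is continuous in $|A|$ and increases strictly to one. Thus $P$ is a continuous nonincreasing function $\Psi$ of that probability. Extend $\Psi$ continuously and monotonically to $[0,1]$, and put

$$P_j=\Psi\big(\mathbb P(\widehat\beta_{I,j}\ne0\mid X,y)\big).$$

Both for finite $p$ and in the limit, the selection frequency over $\ell'$ splits approximates this conditional probability with mean squared error at most $1/\ell'$. Letting $p\to\infty$ and then $\ell'\to\infty$ gives the joint convergence in Assumption 3. ∎
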